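# PRECONDITIONED INVERSE ITERATION FROM A GIVEN INITIAL VECTOR: CONVEXITY AND SHARP ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study preconditioned inverse iteration (PINVIT) for a symmetric positive definite matrix, with preconditioners of a prescribed quality $\gamma$ which may change from step to step. In the squared eigenvector coefficients, the suitably scaled trajectories form a convex cone. This yields exact characterizations of the poorest convergence from a given initial vector over any number of steps, and of the initial vectors for which convergence to the smallest eigenvalue is guaranteed. Neymeyr's sharp estimate is extended to a damped Rayleigh quotient, which controls the eigenvector error on a larger set of vectors. For $\gamma\le(\lambda_2-\lambda_1)/(\lambda_2+\lambda_1)$ the domain of guaranteed convergence is found explicitly, up to a factor depending only on $\lambda_2/\lambda_1$.

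## 1. INTRODUCTION

Let $0<\lambda_1<\dots<\lambda_n$ be the distinct eigenvalues of a symmetric positive definite matrix $A$. We denote by $P_j$ the orthogonal projector onto the $j$-th eigenspace and by $x_j$ a unit vector in this space, and we put $\mu_j=1/\lambda_j$. With the Rayleigh quotient $\lambda(x)=(x,Ax)/(x,x)$, a step of PINVIT reads

$$x'=x-B^{-1}(Ax-\lambda(x)x). \tag{1.1}$$

Throughout, $\gamma\in\,]0,1[$ is fixed. A symmetric positive definite $B$ is called *admissible* if

$$\|I-B^{-1}A\|_A\le\gamma. \tag{1.2}$$

A *run* is a sequence $x=x^{(0)},x^{(1)},\dots$ in which each step uses some admissible preconditioner. This covers a fixed preconditioner as well as inner iterations with relative $A$-norm error at most $\gamma$, as considered in [12].

Neymeyr determined the poorest single step, first for a given vector [8] and then among all vectors with a given Rayleigh quotient [9]. For $\lambda(x)=\lambda\in\,]\lambda_i,\lambda_{i+1}[$, the largest possible value of $\lambda(x')$ is an explicit function $\lambda'=\lambda_{i,i+1}(\lambda,\gamma)$, see [9, (1.5)]. Knyazev and Neymeyr [5] derived the short estimate

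$$\frac{\lambda'-\lambda_i}{\lambda_{i+1}-\lambda'}\le\sigma^2\,\frac{\lambda-\lambda_i}{\lambda_{i+1}-\lambda},\qquad \sigma=\gamma+(1-\gamma)\frac{\lambda_i}{\lambda_{i+1}}, \tag{1.3}$$

and simpler proofs followed in [6, 3].

These results guarantee convergence to $\lambda_1$ only if $\lambda(x)<\lambda_2$. As is pointed out in [9], they do not tell whether or when the iteration passes an interior eigenvalue. Nor can the angle to the first eigenvector be used instead, since it need not decrease [9, Section 3.2].

We therefore ask: *what is the poorest convergence over many steps from one given vector?* Define

$$\bar\lambda_k(x)=\max\{\lambda(x^{(k)});\ \text{all runs from }x\}.$$

For $1\le i<n$, the *domain of guaranteed convergence* $D_i$ consists of those $x\ne0$ for which every run satisfies $\lim\lambda(x^{(k)})\le\lambda_i$.

The iteration is nonlinear, and choosing the poorest preconditioner in each single step need not give the poorest run. Nevertheless the problem is convex in the *weights*

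$$p_j(x)=\|P_jx\|_A^2,\qquad j=1,\dots,n.$$

Its dual is a scalar recursion. Given a real function $q_0$ on $\{\mu_1,\dots,\mu_n\}$ and parameters $\epsilon_l>0$, $\tau_l\in\mathbf R$, let

$$q_l(t)=\frac{t^2q_{l-1}(t)}{1+\epsilon_lq_{l-1}(t)}-\frac{\gamma^2}{\epsilon_l}(t-\tau_l)^2,\qquad l=1,\dots,k. \tag{1.4}$$

We call the parameters *feasible* if $1+\epsilon_lq_{l-1}(\mu_j)>0$ for all $l$ and $j$.

**Theorem 1.1.** *Let $x\neq0$, $k\ge1$, $\lambda>0$ and $1\le i<n$.*

(1) *Assume that $x$ is not an eigenvector, and let $q_0(t)=t-1/\lambda$. Then $\bar\lambda_k(x)<\lambda$ if and only if there are feasible parameters with*
$$\sum_j q_k(\mu_j)\,p_j(x)>0 .$$

(2) *It holds that $x\in D_i$ if and only if $\bar\lambda_m(x)<\lambda_{i+1}$ for some $m$.*

(3) *There is a closed convex cone $U_i\subset\mathbf R_+^n$ such that $x\in D_i$ if and only if $p(x)\notin U_i$. In particular, $D_1$ is given by $p_1>N(p_2,\dots,p_n)$, where $N$ is concave, positively homogeneous and nondecreasing in each variable.*

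Thus $2k$ scalars certify the exact $k$-step bound, whatever the size of $A$. By (3), a guarantee of convergence to $\lambda_1$ is never lost by reducing an unwanted component.

Explicit choices of the parameters give explicit estimates. For fixed $i$ and $\eta\in[0,1]$, define the *damped Rayleigh quotient*

$$\tilde\lambda_\eta(x)=\frac{(x,Ax)}{(x,x)+(1-\eta)\sum_{j>i+1}(\lambda_j/\lambda_{i+1}-1)\,|P_jx|^2}\ \le\ \lambda(x). \tag{1.5}$$

**Theorem 1.2.** *Let $\gamma\le\eta\le1$ and $\lambda\in\,]\lambda_i,\lambda_{i+1}[$. Then for every admissible preconditioner*

$$\tilde\lambda_\eta(x)\le\lambda\quad\Longrightarrow\quad\tilde\lambda_\eta(x')\le\lambda_{i,i+1}(\lambda,\gamma). \tag{1.6}$$

*The bound is attained in $\mathrm{span}\{x_i,x_{i+1}\}$. For each $\eta\in[0,\gamma[$ there is a $3\times3$ matrix for which (1.6) fails with $i=1$.*

The case $\eta=1$ is the main estimate of [9]. For $\eta=\gamma$ and $i=1$, the theorem says that a convex combination of the angle error and the eigenvalue error, with coefficients $1-\gamma$ and $\gamma$, obeys the same sharp bound; see Corollary 3.1.

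To locate $D_i$, split $x=y+z$ with $y=(P_1+\dots+P_i)x$. Let

$$\varrho(z)=\min_{\tau}\|A^{-1}z-\tau z\|_A$$

be the residual of the unwanted part. Further put

$$\gamma_*=\frac{\lambda_{i+1}-\lambda_i}{\lambda_{i+1}+\lambda_i},\qquad \gamma_{l,j}=\frac{\mu_l-\mu_{l+1}}{\mu_l+\mu_{l+1}-2\mu_j}\quad(l<j).$$

**Theorem 1.3.** *Let $x\ne0$ and $1\le i<n$.*

(1) *The vector $x$ lies in $D_i$ if*
$$\sum_{j\le i}(\lambda_{i+1}-\lambda_j)|P_jx|^2>\gamma^2\sum_{j>i+1}(\lambda_j-\lambda_{i+1})|P_jx|^2. \tag{1.7}$$

(2) *If $|y|\le\gamma\sqrt{\lambda_1}\,\varrho(z)$, then $x\notin D_i$. If $\gamma\le\gamma_*$ and $|y|>(\gamma/\gamma_*)\sqrt{\lambda_{i+1}}\,\varrho(z)$, then $x\in D_i$.*

(3) *Let $j>i$. If $\gamma\le\max_{l\le i}\gamma_{l,j}$, then $x_j+\xi x_1\in D_i$ for all $\xi\ne0$. Otherwise a whole neighborhood of $x_j$ is disjoint from $D_i$.*

Without the factor $\gamma^2$, (1.7) is the classical condition $\lambda(x)<\lambda_{i+1}$. The three theorems are proved in Section 3.

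As an illustration, let the spectrum of $A$ begin with $2,5,8,10$, like that of the Dirichlet Laplacian on $[0,\pi]^2$, and take $i=1$. For $\gamma=0.2$, Theorem 1.2 yields the factor $\sigma^2$ from the first step on whenever the $A$-angle $\chi$ to the first eigenspace satisfies $\tan^2\chi<7.5$. For large $\lambda_n$ this includes vectors with Rayleigh quotients close to $17$.

For $\gamma\le\gamma_*=3/7$, the two bounds in Theorem 1.3(2) differ by a factor less than $3.7$, independently of $\lambda_n$. The thresholds $\gamma_{1,j}$ read $2/3,\ 3/5,\dots$ and tend to $3/7$ as $\lambda_j\to\infty$. Since $\varrho(x_j)=0$, part (3) shows that for $\gamma>\gamma_*$ and large $\lambda_n$ no condition of the form $|y|>K\varrho(z)$ is sufficient.

All upper bounds and sufficient conditions hold in particular for a fixed preconditioner. The converse statements over several steps use the freedom to change it. For a fixed $B$ and modified step lengths, Alimisis, Kressner, Shao and Vandereycken [2] prove convergence under a $B$-dependent angle condition, which can also hold when $\lambda(x)\ge\lambda_2$. Here the iteration (1.1) is unchanged and only (1.2) is assumed. The convexity used below is global, and is different from the local convexity near $x_1$ exploited in [11].

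Several tools are borrowed. The ball of possible iterates and the reduction of multiple eigenvalues come from [8, 9]. Following an iteration through its squared coefficients goes back to Akaike [1]. Convex reformulations of worst-case problems are familiar from performance estimation [4]. The recursion (1.4) is of Riccati type, and Theorem 1.1(1) says that an S-procedure [10] with $k$ constraints is lossless here. The cubic polynomial in Section 3.2 has a predecessor in [3].

Section 2 establishes convexity and duality. Section 3 derives the convergence estimates, and Appendix A shows that the damping cannot be strengthened.

## 2. CONVEXITY OF THE SET OF RUNS

2.1. **The iteration in terms of weights.**

For nonzero $p\in\mathbf R^n_+$ let $s(p)=\sum_jp_j$ and $\mu(p)=\sum_j\mu_jp_j/s(p)$, so that $\mu(p(x))=1/\lambda(x)$. For all $p,p'\in\mathbf R_+^n$ put

$$V(p)=\min_\tau\sum_j(\mu_j-\tau)^2p_j,\qquad H(p,p')=\sum_j\Big(\sqrt{p_j'}-\mu_j\sqrt{p_j}\Big)^2 .$$

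For $p\neq0$ and any $\tau$ we have

$$\sum_j(\mu_j-\tau)^2p_j=V(p)+s(p)\,(\mu(p)-\tau)^2. \tag{2.1}$$

Finally let
$$\mathcal E(p)=\{p'\in\mathbf R^n_+;\ H(p,p')\le\gamma^2V(p)\}.$$

**Lemma 2.1.** *Let $x\ne0$ and $p=p(x)$. As $B$ ranges over the admissible preconditioners, the weights of $x'/\lambda(x)$ range exactly over $\mathcal E(p)$. This set does not contain $0$.*

*Proof.* Let $r=A^{-1}x-x/\lambda(x)$. Then $\|r\|_A^2=V(p)$ and

$$x'/\lambda(x)=A^{-1}x-(I-B^{-1}A)r.$$

So $x'/\lambda(x)$ lies in the $A$-norm ball with center $A^{-1}x$ and radius $\gamma\|r\|_A$.

Every point $A^{-1}x-d$ of this ball occurs. For $d=0$ take $B=A$. Otherwise let $T$ be $\|d\|_A/\|r\|_A$ times an $A$-orthogonal reflection (or the identity), chosen so that $Tr=d$. Then $B^{-1}=(I-T)A^{-1}$ defines an admissible preconditioner.

For any vector $w$ the triangle inequality gives
$$\|P_j(w-A^{-1}x)\|_A\ge\big|\sqrt{p_j(w)}-\mu_j\sqrt{p_j}\big|.$$
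Equality holds if $P_jx=0$ or if $P_jw$ is a nonnegative multiple of $P_jx$. Hence the weights of the points of the ball form the set $\mathcal E(p)$. Finally, $H(p,0)=\sum_j\mu_j^2p_j>\gamma^2V(p)$. □

A finite or infinite sequence with $p^{(l+1)}\in\mathcal E(p^{(l)})$ is called a *path*. Since (1.1) is homogeneous in $x$, the weights of the runs from $x$ are, up to positive factors, exactly the paths from $p(x)$.

For $p\ne0$ and $p'\in\mathcal E(p)$, the triangle inequality and (2.1) give

$$\sqrt{s(p')}\le\sqrt{\mu(p)^2s(p)+V(p)}+\gamma\sqrt{V(p)}\le2\mu_1\sqrt{s(p)}. \tag{2.2}$$

2.2. **Superposition of paths.**

**Theorem 2.2.** *The paths of any given length form a closed convex cone. In particular, the sum of two paths is a path. The paths of a given finite length from a given point form a compact convex set.*

*Proof.* The function
$$H(p,p')=\sum_j\Big(p_j'+\mu_j^2p_j-2\mu_j\sqrt{p_jp_j'}\Big)$$
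is jointly convex, because the geometric mean is concave. The function $V$ is concave, being a minimum of linear functions. It is continuous, because $\tau$ may be restricted to $[\mu_n,\mu_1]$.

Thus $H(p,p')-\gamma^2V(p)$ is continuous, convex and positively homogeneous in $(p,p')$. Boundedness follows from (2.2). □

The choice of the shift is essential here. The Rayleigh quotient minimizes the residual, and this makes the squared radius of the ball concave.

2.3. **A one-step inequality.**

**Lemma 2.3.** *Let $g\in\mathbf R^n$ with all $g_j>-1$, let $\tau\in\mathbf R$, and let $p'\in\mathcal E(p)$. Then*

$$(g,p')\ge\sum_j\Big(\frac{g_j}{1+g_j}\,\mu_j^2-\gamma^2(\mu_j-\tau)^2\Big)p_j. \tag{2.3}$$

*Proof.* For real $\xi,\zeta$ we have

$$g_j\xi^2+(\xi-\zeta)^2=\frac{g_j}{1+g_j}\zeta^2+(1+g_j)\Big(\xi-\frac{\zeta}{1+g_j}\Big)^2. \tag{2.4}$$

Insert $\xi=\sqrt{p_j'}$ and $\zeta=\mu_j\sqrt{p_j}$, drop the last term and sum over $j$. Then use $H(p,p')\le\gamma^2\sum_j(\mu_j-\tau)^2p_j$. □

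The first part of the next lemma is known [9]. We include the proof because we also need the growth rate.

**Lemma 2.4.** *Along an infinite path from $p\neq0$, the values $\mu(p^{(k)})$ are nondecreasing and converge to some $\mu_m$. Moreover,*
$$\limsup_{k\to\infty}\ s(p^{(k+1)})/s(p^{(k)})\le\mu_m^2.$$

*Proof.* With $\tau=\mu(p)$ and $g_j=\mu_j/\tau-1$, inequality (2.3) becomes

$$s(p')\big(\mu(p')/\mu(p)-1\big)\ge(1-\gamma^2)V(p).$$

Hence $\mu(p^{(k)})$ is nondecreasing and converges. Together with (2.2), this inequality gives $V(p^{(k)})/s(p^{(k)})\to0$. Since $V(p)/s(p)\ge\min_j(\mu_j-\mu(p))^2$, the limit is one of the $\mu_j$. The last assertion follows from the first inequality in (2.2). □

2.4. **Duality over several steps.**

We identify $q_l$ with the vector of its values at $\mu_1,\dots,\mu_n$. The function $q_0$ is arbitrary, so the next theorem decides bounds for angles as well as for Rayleigh quotients.

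**Theorem 2.5.** *Let $p\in\mathbf R_+^n$ have at least two positive components. Then*

$$\min_{\text{paths from }p}(q_0,p^{(k)})=\sup_{\text{feasible parameters}}(q_k,p). \tag{2.5}$$

*Proof.* Denote the minimum by $W$. Lemma 2.3 with $g=\epsilon_lq_{l-1}$ gives
$$(q_{l-1},p^{(k-l+1)})\ge(q_l,p^{(k-l)}).$$
So $W\ge(q_k,p)$ for all feasible parameters.

For the converse, number the path backwards, $y^l=p^{(k-l)}$, so that $y^k=p$. We minimize $(q_0,y^0)$ over $y^0,\dots,y^{k-1}\in\mathbf R^n_+$ under the convex constraints

$$G_l=H(y^l,y^{l-1})-\gamma^2V(y^l)\le0,\qquad l=1,\dots,k.$$

The path of exact inverse iteration has $H=0$ and $V>0$ in each step, so it satisfies all constraints strictly. Let $\bar y$ be a minimizer. By the multiplier theorem for strictly feasible convex programs [7, Section 8.3], there are $\nu_l\ge0$ such that
$$\mathcal L=(q_0,y^0)+\sum_l\nu_lG_l$$
has the minimum $W$ on the whole orthant, attained at $\bar y$.

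Put $\tau_l=\mu(\bar y^l)$. Let $\mathcal L_0$ arise from $\mathcal L$ by replacing each $V(y^l)$ with $\sum_j(\mu_j-\tau_l)^2y_j^l$. This function is convex, and $\mathcal L_0=\mathcal L+O(|y-\bar y|^2)$ by (2.1). If $\mathcal L_0(y)<W$ at some point $y$ of the orthant, then $\mathcal L<W$ on the segment from $\bar y$ to $y$ close to $\bar y$, which is impossible. Hence $\mathcal L_0\ge W$.

Now $\mathcal L_0$ is a sum over $j$ of functions of separate variables. With $\xi_l=\sqrt{y^l_j}$ and the fixed value $\xi_k=\sqrt{p_j}$, the $j$-th summand is

$$Q_j(\xi_0,\dots,\xi_{k-1})=q_0(\mu_j)\xi_0^2+\sum_{l=1}^k\nu_l\Big[(\xi_{l-1}-\mu_j\xi_l)^2-\gamma^2(\mu_j-\tau_l)^2\xi_l^2\Big]. \tag{2.6}$$

Regard $Q_j$ as a quadratic polynomial on $\mathbf R^k$. Replacing all $\xi_l$ by $|\xi_l|$ does not increase it. Therefore $\sum_j\inf_{\mathbf R^k}Q_j\ge W$, and each $Q_j$ has a positive semidefinite Hessian.

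It remains to make the multipliers positive and the Hessians definite. Let $Z_j$ be the sum over $l$ in (2.6), with $K^l$ in place of $\nu_l$. In the variables $\zeta_l=K^{(l+1)/2}\xi_l$, its quadratic part tends to $\sum_{l<k}\zeta_l^2$ as $K\to\infty$. Fix $K$ so large that all $Z_j$ have positive definite Hessians. They are then bounded below.

For $h>0$, the polynomial $Q_j+hZ_j$ has a positive definite Hessian. It has the form (2.6) with the multipliers
$$1/\epsilon_l:=\nu_l+hK^l>0.$$
Minimize it successively over $\xi_0,\xi_1,\dots$ by means of (2.4). The $l$-th pivot is $q_{l-1}(\mu_j)+1/\epsilon_l$, and it is positive by definiteness. So the parameters are feasible, and the minimum equals $q_k(\mu_j)p_j$. Consequently

$$(q_k,p)\ge W+h\sum_j\inf Z_j.$$

Letting $h\to0$ proves (2.5). □

2.5. **Invariant cones.**

**Lemma 2.6.** *Let $\tau\le\mu_{i+1}<\rho$ and*

$$\mu_{i+1}+\gamma(\mu_{i+1}-\tau)\le\rho\le\mu_i-\gamma(\mu_i-\tau). \tag{2.7}$$

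*Assume that*

$$\sum_{j\le i}(\mu_j-\rho)p_j>\gamma^2\sum_{j>i}\frac{(\mu_j-\tau)^2}{\rho-\mu_j}\,p_j. \tag{2.8}$$

*Then $\lim\mu(p^{(k)})\ge\mu_i$ along every infinite path from $p$.*

*Proof.* We have $|\mu_j-\rho|\ge\gamma|\mu_j-\tau|$ for all $j$. For $\mu_j\ge\tau$ this follows from (2.7), and for $\mu_j<\tau$ it follows from $\rho>\tau$.

The function
$$\psi_j(\xi)=\frac{\xi}{1+\xi}\,\mu_j^2-\rho^2\xi$$
is concave for $\xi>-1$. It satisfies $\psi_j(0)=0$ and $\psi_j(\mu_j/\rho-1)=(\mu_j-\rho)^2$.

Put $\beta_j=1$ for $j\le i$, and $\beta_j=\gamma^2(\mu_j-\tau)^2/(\mu_j-\rho)^2\in[0,1]$ for $j>i$. For $g_j=\beta_j(\mu_j/\rho-1)>-1$, concavity yields

$$\psi_j(g_j)\ge\beta_j(\mu_j-\rho)^2\ge\gamma^2(\mu_j-\tau)^2.$$

Lemma 2.3 now gives $(g,p^{(k)})\ge\rho^{2k}(g,p)$, and (2.8) says that $(g,p)>0$. So $s(p^{(k)})$ is at least a positive constant times $\rho^{2k}$. By Lemma 2.4, the limit $\mu_m$ satisfies $\mu_m\ge\rho>\mu_{i+1}$. □

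## 3. CONVERGENCE ESTIMATES FOR A GIVEN INITIAL VECTOR

3.1. **The poorest convergence over several steps.**

*Proof of Theorem 1.1.* For $q_0(t)=t-1/\lambda$, the inequality $\lambda(x^{(k)})<\lambda$ is equivalent to $(q_0,p^{(k)})>0$. The minimum in (2.5) is attained, so (1) follows from Theorem 2.5.

If $\bar\lambda_m(x)<\lambda_{i+1}$ for some $m$, then $x\in D_i$ by Lemma 2.4. Otherwise, by monotonicity, there are arbitrarily long paths from $p(x)$ all of whose members satisfy

$$\sum_j(\mu_j-\mu_{i+1})\,p_j^{(l)}\le0. \tag{3.1}$$

By compactness, a diagonal subsequence converges to an infinite path with this property. Then $x\notin D_i$, which proves (2).

Let $U_i$ be the set of initial points of infinite paths satisfying (3.1) throughout. By Lemma 2.4, $x\notin D_i$ if and only if $p(x)\in U_i$. The set $U_i$ is a convex cone by Theorem 2.2. It is closed by (2.2) and the same diagonal argument. It contains the unit vectors $e_{i+1},\dots,e_n$, since the iteration is stationary in eigenvectors.

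For $i=1$ and fixed $p_2,\dots,p_n$, the values $p_1$ with $p\in U_1$ therefore form a closed interval containing $0$. This interval is bounded by (3.1), so it has the form $[0,N]$. The function $N$ is concave and positively homogeneous because $U_1$ is a convex cone. It is nondecreasing because $e_2,\dots,e_n\in U_1$. □

For later use we note that, by monotonicity, a path which reaches $U_i$ also starts in $U_i$.

3.2. **The estimate for the damped Rayleigh quotient.**

*Proof of Theorem 1.2.* Write $a=\mu_i$, $b=\mu_{i+1}$, $\Delta=a-b$ and $\theta=1/\lambda$. Let $\ell_\eta(t)=b+\eta(t-b)$. Put $f_j=\mu_j$ for $j\le i$ and $f_j=\ell_\eta(\mu_j)$ for $j>i$. Then (1.5) reads

$$1/\tilde\lambda_\eta(x)=F(p):=(f,p)/s(p),\qquad p=p(x). \tag{3.2}$$

*The two-dimensional step.* Write $\theta=aC+bS$ with $C=\cos^2\phi$, $S=\sin^2\phi$ and $\phi\in\,]0,\pi/2[$. For $\phi'\in[0,\phi]$ put
$$u=\frac{\sin\phi'}{\sin\phi},\qquad v=\frac{\cos\phi'}{\cos\phi}.$$
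As $\phi'$ goes from $0$ to $\phi$, the quantity $au-bv$ increases from a negative value to $\Delta$. We fix $\phi'$ by

$$au-bv=\gamma\Delta. \tag{3.3}$$

Then $0<u<1<v$ and $v^2C+u^2S=1$. Put
$$\theta'=av^2C+bu^2S,\qquad L=avC+buS.$$
From (3.3) and $v^2C+u^2S=1$ we get

$$a-Lv=\gamma\Delta uS,\qquad Lu-b=\gamma\Delta vC. \tag{3.4}$$

For $p=Ce_i+Se_{i+1}$ and $p'=L^2(v^2Ce_i+u^2Se_{i+1})$, this gives
$$H(p,p')=\gamma^2\Delta^2CS=\gamma^2V(p).$$
So there is an admissible step in $\mathrm{span}\{x_i,x_{i+1}\}$ from $F=\theta$ to $F=\theta'$.

We show that $F(p)\ge\theta$ implies $F(p')\ge\theta'$ for all $p\neq0$ and $p'\in\mathcal E(p)$. The case $\eta=1$ then identifies $1/\theta'$ as $\lambda_{i,i+1}(\lambda,\gamma)$, and (1.6) follows together with its attainment.

*Choice of the multipliers.* Let

$$\epsilon=\frac{\gamma}{Luv},\qquad g(\xi)=\epsilon(\xi-\theta'),\qquad R=\gamma(auC+bvS).$$

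By (3.3),

$$R=\gamma(au-\gamma\Delta S)=\gamma(bv+\gamma\Delta C). \tag{3.5}$$

Since $a-\theta'=\Delta u^2S$ and $\theta'-b=\Delta v^2C$, equation (3.4) gives
$$1+g(a)=\frac a{Lv},\qquad 1+g(b)=\frac b{Lu}.$$
Linear extrapolation yields
$$1+g(0)=\frac{ab}{L\Delta}\Big(\frac1u-\frac1v\Big)>0.$$
Hence $1+g(\xi)>0$ for all $\xi\ge0$. Define

$$\Phi(t,\xi)=\frac{g(\xi)}{1+g(\xi)}\,t^2-\gamma^2(t-\theta)^2-R(\xi-\theta).$$

Lemma 2.3 with $g_j=g(f_j)$ and $\tau=\theta$ states that

$$\epsilon\,s(p')\,(F(p')-\theta')\ \ge\ R\,s(p)\,(F(p)-\theta)+\sum_j\Phi(\mu_j,f_j)\,p_j.$$

It therefore suffices to prove $\Phi(\mu_j,f_j)\ge0$ for all $j$.

*The sign of $\Phi$.* From (3.4) and (3.5) we obtain

$$\begin{aligned}
\Phi(a,a)&=a(a-Lv)-\gamma^2\Delta^2S^2-R\Delta S=0,\\
\Phi(b,b)&=b(b-Lu)-\gamma^2\Delta^2C^2+R\Delta C=0,\\
\partial_t\Phi(b,b)&=2(b-Lu)+2\gamma^2\Delta C=2\gamma\Delta C(\gamma-v)<0,\\
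\partial_\xi\Phi(b,b)&=\epsilon L^2u^2-R=\gamma bS(u^2-v^2)/v<0.
\end{aligned}$$

With $d=\Delta C$ we have $\theta=b+d$ and $R\ge\gamma(b+\gamma d)$. Using $\eta\ge\gamma$, we find

$$\begin{aligned}
\Phi(0,\ell_\eta(0))&=R(\eta b+d)-\gamma^2(b+d)^2\\
&\ge\gamma(b+\gamma d)(\gamma b+d)-\gamma^2(b+d)^2=\gamma(1-\gamma)^2bd>0.
\end{aligned}$$

The function $(1+g(\ell_\eta(t)))\,\Phi(t,\ell_\eta(t))$ is a cubic polynomial in $t$ with the leading coefficient $\epsilon\eta(1-\gamma^2)>0$. It vanishes at $b$, so it equals $(t-b)\pi_\eta(t)$ with a convex quadratic $\pi_\eta$.

The inequalities above give $\pi_\eta(0)<0$ and $\pi_\eta(b)<0$. Thus $\pi_\eta<0$ on $[0,b]$, and $\Phi(\mu_j,f_j)\ge0$ for $j>i$.

For $j\le i$ we have $f_j=\ell_1(\mu_j)$. Since $\pi_1(b)<0=\pi_1(a)$, convexity gives $\pi_1\ge0$ on $[a,\infty[$. Hence $\Phi(\mu_j,f_j)\ge0$ for these $j$ too.

The counterexample for $\eta<\gamma$ is given in Appendix A. □

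The proof also contains (1.3). Indeed, $(a-\theta)/(\theta-b)=\tan^2\phi$, likewise for $\theta'$ and $\phi'$, and (3.3) gives

$$\frac{\tan\phi'}{\tan\phi}=\frac uv=\frac ba+\frac{\gamma\Delta}{av}\le\sigma. \tag{3.6}$$

3.3. **An estimate for the eigenvector approximations.**

Let $\chi(x)$ be the angle between $x$ and the first eigenspace in the $A$-inner product, so that $\cos^2\chi=p_1/s(p)$. It is at least as large as the Euclidean angle. Define

$$\omega(x)=(1-\gamma)\sin^2\chi(x)+\gamma\,\frac{\lambda_1^{-1}-\lambda(x)^{-1}}{\lambda_1^{-1}-\lambda_2^{-1}}.$$

**Corollary 3.1.** *Let $\omega(x)<1$, which holds in particular if $\tan^2\chi(x)<(\lambda_2-\lambda_1)/(\gamma\lambda_1)$. Let $\sigma=\gamma+(1-\gamma)\lambda_1/\lambda_2$. Then every run from $x$ satisfies*

$$\tan^2\chi(x^{(k)})\le\frac{\omega(x^{(k)})}{1-\omega(x^{(k)})}\le\sigma^{2k}\,\frac{\omega(x)}{1-\omega(x)}. \tag{3.7}$$

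*Moreover, $\lambda(x^{(k)})<\lambda_2$ as soon as the right-hand side is less than $\gamma/(1-\gamma)$.*

*Proof.* Take $i=1$ and $\eta=\gamma$. For $j\ge2$,
$$\mu_1-f_j=(1-\gamma)\Delta+\gamma(\mu_1-\mu_j)\in[\Delta,\ \Delta+\gamma\mu_2].$$
Hence $\omega=(\mu_1-F)/\Delta$ and
$$\sin^2\chi\le\omega\le(1+\gamma\mu_2/\Delta)\sin^2\chi.$$
This gives the angle condition and the first inequality in (3.7).

The case $\omega(x)=0$ is trivial. Otherwise apply Section 3.2 with $\theta=F(p(x))$. Then $\omega(x)=\sin^2\phi$ and $\omega(x')\le\sin^2\phi'$, so (3.6) and induction give the second inequality. Finally, $\omega(x^{(k)})<\gamma$ implies $\lambda(x^{(k)})<\lambda_2$ by the definition of $\omega$. □

For $\gamma\to0$, (3.7) becomes the classical tangent estimate for inverse iteration, valid for every $x$ with $P_1x\ne0$.

3.4. **The domain of guaranteed convergence.**

*Proof of Theorem 1.3.* (1) Apply Lemma 2.6 with $\tau=\mu_{i+1}$ and $\rho$ slightly larger than $\mu_{i+1}$. Then (2.7) holds, and the term $j=i+1$ in (2.8) vanishes. As $\rho\downarrow\mu_{i+1}$, the two sides of (2.8), multiplied by $\lambda_{i+1}$, tend to those of (1.7). So (1.7) implies (2.8) for a suitable $\rho$.

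(2) We have $|y|^2=\sum_{j\le i}\mu_jp_j$ and $\varrho(z)^2=V(p(z))\le V(p)$.

Suppose $|y|\le\gamma\sqrt{\lambda_1}\,\varrho(z)$. Put $p_j'=0$ for $j\le i$ and $p_j'=\mu_j^2p_j$ for $j>i$. Then
$$H(p,p')=\sum_{j\le i}\mu_j^2p_j\le\mu_1|y|^2\le\gamma^2V(p).$$
Since $p'\in U_i$, it follows that $x\notin D_i$.

Now let $\gamma\le\gamma_*$. Choose $\tau\in[0,\mu_{i+1}]$ realizing the minimum in $\varrho(z)$, and put
$$\rho=(1+\gamma_*)\mu_{i+1}=(1-\gamma_*)\mu_i.$$
Then (2.7) holds. The left side of (2.8) is at least $\gamma_*|y|^2$, and the right side is at most $\gamma^2\varrho(z)^2/(\gamma_*\mu_{i+1})$. Lemma 2.6 gives the assertion.

(3) Suppose $\gamma\le\gamma_{l,j}$ for some $l\le i$, and let $x=x_j+\xi x_1$ with $\xi\ne0$. If $j=l+1$, then $x\in D_l$ by (1). If $j>l+1$, apply Lemma 2.6 with $l$ in place of $i$ and
$$\tau=\mu_j,\qquad \rho=\mu_{l+1}+\gamma(\mu_{l+1}-\mu_j).$$
Condition (2.7) is equivalent to $\gamma\le\gamma_{l,j}$, and the right side of (2.8) vanishes. In both cases $x\in D_l\subset D_i$.

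Conversely, assume $\max_{l\le i}\gamma_{l,j}<\gamma'<\gamma$. Then $j>i+1$, because $\gamma_{i,i+1}=1$. Let $M=\mathrm{diag}(\mu_1,\dots,\mu_{i+1})$. By a *chain* we mean a finite sequence of nonzero vectors $w^{(k)}\in\mathbf R_+^{i+1}$ with

$$|w^{(k+1)}-Mw^{(k)}|\le\gamma'\,|(M-\mu_jI)w^{(k)}|.$$

We first construct a chain from $e_l$ to a multiple of $e_{l+1}$, for each $l\le i$. Let $w=w(\phi)=\cos\phi\,e_l+\sin\phi\,e_{l+1}$ with $0\le\phi\le\pi/2$, and let $m=(w,Mw)$. Then

$$|Mw-mw|=(\mu_l-\mu_{l+1})\sin\phi\cos\phi.$$

Taking the inner product with the unit vector $\sin\phi\,e_l+\cos\phi\,e_{l+1}$ shows that

$$|(M-\mu_jI)w|\ge(\mu_l+\mu_{l+1}-2\mu_j)\sin\phi\cos\phi.$$

Also $|(M-\mu_jI)w|\ge\mu_{l+1}-\mu_j>0$. Hence

$$|m\,w(\tilde\phi)-Mw|\le\mu_1|\tilde\phi-\phi|+\gamma_{l,j}|(M-\mu_jI)w|\le\gamma'|(M-\mu_jI)w|$$

whenever $|\tilde\phi-\phi|\le(\gamma'-\gamma_{l,j})(\mu_{l+1}-\mu_j)/\mu_1$. So the angle can be raised from $0$ to $\pi/2$ in finitely many steps. By scaling and concatenation we get, for every $l\le i$, a chain from $e_l$ to a multiple of $e_{i+1}$.

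For such a chain and $h>0$ put

$$p^{(k)}=\mu_j^{2k}e_j+h\sum_{r\le i+1}\big(w_r^{(k)}\big)^2e_r .$$

Then, using (2.1) with $\tau=\mu_j$,
$$H(p^{(k)},p^{(k+1)})=h\,|w^{(k+1)}-Mw^{(k)}|^2,\qquad V(p^{(k)})=h\,|(M-\mu_jI)w^{(k)}|^2+O(h^2).$$
Since $\gamma'<\gamma$ and the chain is finite, this sequence is a path for all small $h$. Its last member is a nonnegative combination of $e_{i+1}$ and $e_j$, and so lies in $U_i$.

Thus there is an $h>0$ with $e_j+he_l\in U_i$ for all $l\le i$. The convex cone $U_i$ also contains $e_{i+1},\dots,e_n$. It therefore contains every $p\ge0$ with $p_1+\dots+p_i\le hp_j$. The weights of all vectors near $x_j$ satisfy this inequality. □

By [8], the poorest single step is a step of inverse iteration with a positive shift. A run from $x_j+\xi x_1$, $\xi\neq0$, which consists of such steps stays in $\mathrm{span}\{x_1,x_j\}$ and converges to $\lambda_1$. For $\gamma>\gamma_{1,j}$ and small $\xi$, Theorem 1.3(3) provides another run from the same vector which never gets below $\lambda_2$. Hence the many-step problem for a given vector cannot be solved by iterating the one-step worst case.

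## 4. CONCLUSION

With variable preconditioners of quality $\gamma$, the scaled runs of PINVIT form a convex cone in the spectral weights. The poorest convergence from a given vector is therefore decided by a convex program, whose dual is the scalar recursion (1.4). The underlying one-step inequality extends the known sharp estimate to a damped Rayleigh quotient, and gives explicit convergence conditions which remain effective as $\lambda_n\to\infty$.

For $\gamma>\gamma_*$ we have the exact characterization of Theorem 1.1, the sufficient condition (1.7) and the thresholds at the eigenvectors, but no matching explicit bounds for the whole domain. The exact domain for a preconditioner which is kept fixed is not determined here.

## APPENDIX A. OPTIMALITY OF THE DAMPING

**Lemma A.1.** *For each $\eta\in[0,\gamma[$ there is a $3\times3$ matrix for which (1.6) fails with $i=1$.*

*Proof.* Choose $c>0$ so small that

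$$\delta:=\gamma\sqrt{1+2c}-\gamma-\eta c>0.$$

This is possible because the expression vanishes at $c=0$ and has the derivative $\gamma-\eta$ there. For small $h>0$ take
$$(\mu_1,\mu_2,\mu_3)=(1+h,\,1,\,h),\qquad p=(1,\,1,\,ch^2).$$
With $F$ from (3.2),

$$\kappa(p):=\frac{\mu_1-F(p)}{F(p)-\mu_2}=\frac{hp_2+(h+\eta(1-h))p_3}{hp_1-\eta(1-h)p_3}=1+2\eta ch+O(h^2).$$

In particular, $\lambda=1/F(p)$ lies in $]\lambda_1,\lambda_2[$.

We have $V(p)=(\tfrac12+c)h^2+O(h^3)$. Put
$$d=\gamma\sqrt{V(p)/2}=\tfrac12\gamma h\sqrt{1+2c}+O(h^2),\qquad p'=\big((1+h-d)^2,\ (1+d)^2,\ ch^4\big).$$
Then $H(p,p')=2d^2=\gamma^2V(p)$, so $p'\in\mathcal E(p)$. Moreover, $\kappa(p')=1-2h+4d+O(h^2)$.

Since $\sigma^2=1-2(1-\gamma)h+O(h^2)$, we obtain

$$\kappa(p')-\sigma^2\kappa(p)=2\delta h+O(h^2)>0$$

for small $h$. By (3.6), the estimate (1.6) would imply $\kappa(p')\le\sigma^2\kappa(p)$. □

## REFERENCES

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11:1–16, 1959.

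[2] F. Alimisis, D. Kressner, N. Shao, and B. Vandereycken. A preconditioned inverse iteration with an improved convergence guarantee. arXiv:2412.14665, 2024.

[3] M.E. Argentati, A.V. Knyazev, K. Neymeyr, E.E. Ovtchinnikov, and M. Zhou. Convergence theory for preconditioned eigenvalue solvers in a nutshell. *Found. Comput. Math.*, 17:713–727, 2017.

[4] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 145:451–482, 2014.

[5] A.V. Knyazev and K. Neymeyr. A geometric theory for preconditioned inverse iteration. III: A short and sharp convergence estimate for generalized eigenvalue problems. *Linear Algebra Appl.*, 358:95–114, 2003.

[6] A.V. Knyazev and K. Neymeyr. Gradient flow approach to geometric convergence analysis of preconditioned eigensolvers. *SIAM J. Matrix Anal. Appl.*, 31:621–628, 2009.

[7] D.G. Luenberger. *Optimization by vector space methods*. Wiley, New York, 1969.

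[8] K. Neymeyr. A geometric theory for preconditioned inverse iteration. I: Extrema of the Rayleigh quotient. *Linear Algebra Appl.*, 322:61–85, 2001.

[9] K. Neymeyr. A geometric theory for preconditioned inverse iteration. II: Convergence estimates. *Linear Algebra Appl.*, 322:87–104, 2001.

[10] I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Rev.*, 49:371–418, 2007.

[11] N. Shao, W. Chen, and Z. Bai. EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity. arXiv:2401.11786, 2024.

[12] H. Yserentant. A note on approximate inverse iteration. arXiv:1611.04141, 2016.
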